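# To count or to track? The value of passenger data in delay management

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dispatcher deciding whether a vehicle should wait for a late feeder usually knows how many passengers want to change, but not their itineraries. We determine how much this ignorance costs in the worst case. We use the standard model with fixed itineraries, at most $k$ transfers per passenger, integer delays of at most $D$, and a penalty $T\ge D$ for a broken journey.

Our main result is that itineraries are of almost no use to efficient algorithms. Fix $k$, and assume that for large input lengths satisfiability has no polynomial-size circuits. Then every deterministic polynomial-time approximation algorithm that reads all itineraries can be turned into one that reads only counts. Its guarantee, taken at a polynomially larger input size, grows by a factor of at most $(1+\varepsilon)(1+D/(kT))$. For fixed $k$ and $D$, a linear program based on counts has ratio $kD+D/T$, while under the Unique Games Conjecture the ratio $kD-\varepsilon$ is NP-hard even with all itineraries.

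With unlimited running time, data does help. The best ratio obtainable from counts lies between $k$ and $k+1$. Interviewing $t$ random passengers at each of the $m$ connections and destinations gives ratio $1+O(\sqrt{k\log(2m)/t})$ with probability at least $1-1/m^2$, and $\Omega(\sqrt{k/t})$ is unavoidable for $t\le k$.

## 1 Introduction and Literature Review

A late train approaches a station where a bus is due to leave. Holding the bus spreads the delay, while sending it away strands the passengers who wanted to change. Weighing these effects exactly requires everyone's itinerary. For example, dropping the connection does no further harm to someone whose journey has already been broken upstream.

Operators rarely have such data. This is why Ginkel and Schöbel (2007) proposed their bicriteria model, which trades delays against the number of passengers on missed connections. They did not ask how good the resulting decisions are for the actual passengers. The work relevant to this question falls into two groups (see Dollevoet et al. 2018 for a survey).

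1. Models based on itineraries minimize the total passenger delay (Schöbel 2001). The problem is NP-hard (Gatto et al. 2005). It is a minimum cut problem if there is one delay size, no slack, and at most two transfers per passenger (Gatto et al. 2004).
2. Models based on counts may charge a passenger several times. They are exact under the never-meet property (Schöbel 2007).

We are not aware of earlier tight guarantees on general networks for either group. With $k$, $D$ and $T$ as in the abstract, we prove the following.

- **Counts can replace itineraries in any efficient algorithm** (Theorem 3). This holds for fixed $k$ and deterministic algorithms, under a standard circuit hypothesis. It applies whatever the algorithm's guarantee is, and loses only the factor stated in the abstract.
- **For fixed $k$ and $D$, the approximation threshold lies between $kD$ and $kD+D/T$** (Theorems 1 and 4). The lower bound assumes the Unique Games Conjecture and allows full passenger data. The upper bound uses only counts.
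- **Without a time limit, small surveys are worth a great deal** (Theorems 2, 5 and 6). Counts alone lose a factor of $k$. One interview at each connection and destination reduces the loss to $O(\sqrt{k\log(2m)})$. We determine the trade-off for $t\le k$ interviews up to a factor $O(\sqrt{\log(2m)})$.

Several ingredients come from other areas.

- With counts only, the problem is related to length-bounded cuts. A ratio linear in the length bound is achievable there (Baier et al. 2010), and is optimal up to a constant in digraphs under the Unique Games Conjecture (Lee 2017). Lemma 5 is a sharp-constant version of this hardness. It uses a gap instance like that of Baier et al. and a layering like that of Svensson (2013).
- Lemma 3 combines the approach to label cuts of Zhang et al. (2011) with a multi-prover test in the style of Feige (1998).
- The self-referential step of Algorithm 2 is due to Gutfreund et al. (2007).
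- Section 5 starts from the estimator of Horvitz and Thompson (1952). Estimating a single union from samples goes back to Karp et al. (1989), whereas we need all unions at once.

Section 2 sets up the model and gives two algorithms based on counts. Section 3 introduces a way of building instances and proves the limit of counts. Section 4 treats efficient algorithms, and Section 5 treats interviews.

## 2 A model for delay management with and without itineraries

Let $\mathcal N=(\mathcal E,\mathcal A)$ be an acyclic event-activity network as in Ginkel and Schöbel (2007). The arrivals and departures of a vehicle are joined by driving and waiting activities. A changing activity, or *connection*, joins an arrival to the departure of another vehicle at the same station.

Every activity $a$ has a slack $s_a\ge0$, which is its scheduled duration minus its minimal duration. Driving and waiting activities also have source delays $d_a\ge 0$. All data are integers.

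We describe a *disposition timetable* by its delays $x_i\in\mathbb Z_{\ge0}$, which must satisfy

$$x_j\ge x_i+d_a-s_a\qquad\text{for all driving and waiting activities }a=(i,j).\tag{1}$$

A connection $a=(i,j)$ is *missed* if $x_j<x_i-s_a$, and *maintained* otherwise.

Each passenger has an *itinerary*, a directed path ending at an arrival event $i$. The passenger's cost is $T$ if a connection on the path is missed, and $x_i$ otherwise.

**(TDM)** Given the network and the itineraries with their multiplicities, find a disposition timetable minimizing the total passenger cost $C(x)$.

Throughout, every itinerary has at most $k\ge1$ connections. The input includes an integer $D\ge1$, written in unary, that bounds the delays in the earliest timetable maintaining all connections. We assume $D\le T$.

Any timetable $x$ may be replaced by the earliest one that maintains the connections maintained by $x$. The new delays are at most $D$, and no passenger is worse off. From now on all timetables therefore take values in $\{0,\dots,D\}$.

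The *counts* are the number $w_a$ of passengers using each connection $a$ and the number $u_i$ of passengers whose journey ends at each event $i$. An algorithm is *count-based* if it sees the network, the source delays and the counts, but no itineraries. It has *ratio* $\rho$ if its timetable costs at most $\rho\min C$ for every passenger population with these counts. The counts determine the objective

$$U(x)=T\sum_{a\text{ missed}}w_a+\sum_{i\in\mathcal E}u_ix_i .$$

This is a weighted sum of the two criteria of Ginkel and Schöbel, with event delays weighted by the $u_i$.

**Lemma 1** *Every timetable satisfies $C(x)\le U(x)\le (k+D/T)\,C(x)$.*

**Proof:** A passenger who misses no connection contributes the same amount to $C$ and to $U$. Any other passenger contributes $T$ to $C$, and between $T$ and $kT+D$ to $U$. QED

The following algorithm is, up to scaling, the linear relaxation of their big-$M$ formulation with weighted objectives.

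**Algorithm 1 for solving (TDM) from counts**

**Step 1:** Find an optimal vertex of the linear program that minimizes $T\sum_a w_az_a+\sum_iu_ix_i$ subject to (1), $0\le x\le D$, and $z_a\ge\max\{0,\,x_i-x_j-s_a\}$ for all connections $a=(i,j)$.

**Step 2:** Return $x$.

**Theorem 1** *Minimizing $U$ has ratio $k+D/T$. Algorithm 1 runs in polynomial time and has ratio $kD+D/T$.*

**Proof:** The first claim follows from Lemma 1.

The constraint matrix of the linear program is a transposed incidence matrix with unit rows and columns added. It is totally unimodular, so the vertex is integral. Every missed connection thus has $z_a\ge1$, and $C(x)\le U(x)$ is at most the value of the program.

Now insert an optimal timetable of (TDM), with each $z_a$ as small as possible. Then $z_a\le D$. A passenger who misses a connection contributes at most $kDT+D$ to the objective, and every other passenger contributes the true cost. QED

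## 3 The limit of counts

Our constructions are easier to describe without stations. A *diagram* is an acyclic digraph in which every arc has an integer slack $\sigma$ and is of one of three kinds.

- *Rigid arcs* have arbitrary slack. Negative slack represents a source delay.
- *Rides* have slack $D$ and form node-disjoint paths. The maximal paths, including single nodes, are the *lines*.
- *Connections* have nonnegative slack and join different lines.

Some nodes are marked *punctual*. There are also *groups*. Each is a directed path of rides and between $1$ and $k$ connections, and has a positive integer size.

A vector $x$ *violates* an arc $(u,v)$ if $x_v<x_u-\sigma$. A *solution* is a vector with entries in $\{0,\dots,D\}$ that violates no rigid arc and is zero on punctual nodes. Its *value* is the total size of the groups containing a violated connection, and $\operatorname{opt}$ denotes the minimum value.

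We require that a solution exists. We also require that some vector with entries in $\{0,\dots,D\}$, not necessarily zero on punctual nodes, violates no arc at all.

**Lemma 2** *From a diagram and $T\ge D$ one can construct in polynomial time an instance of (TDM) with parameters $k,D,T$ such that:*

*(a) every solution of value $z$ yields a timetable of cost $Tz$;*

*(b) every timetable $x$ can be converted in polynomial time into a solution of value at most $C(x)/T$.*

*The network and the conversion do not depend on the groups. The counts depend on them only through the total size using each connection and the total size ending on each line.*

**Proof:** Subdivide each rigid arc by a new node, which forms a line of its own. Every line becomes a vehicle. Between its first and last stop, the vehicle makes a block of stops for each node of the line, in this order:

- one stop for each entering connection or half of a rigid arc;
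- one *central* stop;
- one stop for each leaving connection or half of a rigid arc.

Every connection and every half becomes a changing activity at a station of its own. All other stops also get their own stations.

Rides, and the drive to each last stop, have slack $D$. Connections keep their slack. For the node subdividing a rigid arc of slack $\sigma$, the drive into the central stop has $s_a=\max\{\sigma,0\}$ and $d_a=\max\{-\sigma,0\}$. All other slacks and source delays are zero. The network is acyclic, so these slacks can be realized by spacing the events widely along a topological order and choosing the minimal durations accordingly.

Each group boards its first vehicle at the first stop and leaves its last vehicle at the last stop. Let $G$ be $T$ times the total size of the groups, plus one. We add two kinds of further passengers, called *guards*.

- For every half of a rigid arc, $G$ guards use only this changing activity and then ride to the last stop.
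- For every punctual node, $G$ guards ride its vehicle from the first stop to its central stop.

(a) Give all events in the block of an original node $v$ the delay $x_v$. In the block subdividing $(u,v)$, use $x_u$ before the special drive and $\max\{x_u-\sigma,0\}$ after it. First and last stops get delay zero. Guards then have cost zero, and exactly the violated connections are missed. Applied to a vector that violates no arc, the same assignment shows that $D$ is a valid delay bound.

(b) If a guard has positive cost, then $C(x)\ge G$. We return the least nonnegative vector satisfying the rigid arcs, which is a solution.

Otherwise, give each node the arrival delay at its central stop. Delays cannot decrease within the block of an original node. Hence no rigid arc is violated, punctual nodes get zero, and every violated connection is missed in the timetable. QED

**Theorem 2** *Let $\varepsilon>0$ and $k,D,T$ be given. For every count-based algorithm, even a randomized one with unlimited running time, there is an instance on which its expected cost is at least $(k-\varepsilon)\min C>0$.*

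**Proof:** We define a diagram $\Gamma_R$ with lines $h_0,\dots,h_k$. For every *stage* $i=1,\dots,k$ and every $j=0,\dots,R$, there is a connection $a_{ij}=(p_{ij},q_{ij})$ of slack zero from $h_{i-1}$ to $h_i$. Nodes appear on their lines in lexicographic order of $(i,j)$.

Add rigid arcs $(q_{ij},p_{i,j+1})$ of slack zero for $1\le j<R$. Add a node $o$ with rigid arcs $(o,p_{i1})$ of slack $-1$, and make each $q_{iR}$ punctual. The *bypass* $a_{i0}$ will only be needed in Section 5.

Every solution violates one of $a_{i1},\dots,a_{iR}$ in each stage. Conversely, for any choice of one such connection per stage, some solution violates only the chosen ones.

Choose independent uniform permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,R\}$. There are $R$ groups of size one, and group $g$ uses $a_{i,\pi_i(g)}$ in stage $i$. Then $\operatorname{opt}=1$, and the counts do not depend on the permutations.

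The algorithm's solution is therefore independent of the permutations. Select one violated connection $a_{ij}$ with $j\ge1$ in each stage. These belong to $k$ independent uniform groups, and the expected number of distinct groups among them is at least $k-k^2/R$. Take $R\ge k^2/\varepsilon$ and apply Lemma 2. QED

## 4 Efficient algorithms do not need itineraries

The plan is to hide a satisfiability problem in the itineraries. An algorithm that exploits them successfully solves that problem. An algorithm that fails to exploit them must make up for it by minimizing $U$ well.

A *switch* is a diagram with two nodes *in* and *out* and no punctual nodes. Its rigid arcs and connections have slack zero, its groups have size one, and each connection lies in exactly one group. A set of groups is a *cut* if every in–out path of rigid arcs and connections contains a connection of one of these groups.

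We use the hardness of Label Cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph on $V\cup W$ without isolated vertices, in which all vertices of $V$ have equal degree. Every edge $vw$ carries a map $\pi_{vw}$ from the labels of $w$ to the labels of $v$. A labeling satisfies the edge if $\pi_{vw}$ takes the label of $w$ to the label of $v$.

For every $\gamma>0$ there is a polynomial reduction from formulas to instances with label sets of constant size, with the following property. If the formula is satisfiable, all edges can be satisfied. Otherwise, no labeling satisfies more than a fraction $\gamma$ of them.

**Lemma 3** *Fix $k$ and $\eta>0$. From a formula $\varphi$ one can compute in polynomial time a switch $S_\varphi$ and a number $Q>0$ such that:*

- *the set of all groups is a cut;*
- *if $\varphi$ is satisfiable, some cut has at most $Q$ groups;*
- *otherwise, every cut has at least $(k-\eta)Q$ groups.*

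**Proof:** Take $\gamma=\eta/k^2$, and let $1,\dots,R$ be the labels of $W$. A *star* is a vertex $v\in V$ together with a sequence $w_1,\dots,w_k$ of its neighbors, repetitions allowed. Let $Q$ be the number of stars. A tuple $(\ell_1,\dots,\ell_k)$ of labels is *consistent* for a star if all values $\pi_{vw_i}(\ell_i)$ are equal.

For each $i\le k$ and $w\in W$, create a *chain* of nodes $z_0,\dots,z_R$, with rigid arcs from *in* to $z_0$ and from $z_R$ to *out*. For each label $\ell$ and each star with $w_i=w$, add a path from $z_{\ell-1}$ to $z_\ell$. This path contains

- one connection for each consistent tuple of the star with $\ell_i=\ell$, and
- one spare connection.

All these connections have their own end nodes and are joined in series by rigid arcs.

Each spare connection is a group by itself. A star and a consistent tuple have one connection for each $i$. We join these by rides, in order of increasing $i$, and they form a group. Rides only lead from chains with index $i$ to chains with index $i+1$, so the digraph is acyclic. The spare connections ensure that the set of all groups is a cut.

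Suppose that a labeling satisfies all edges. For every star, take the tuple given by this labeling. In the chain $(i,w)$, these $Q$ groups meet all paths belonging to the label of $w$. Hence they form a cut.

Conversely, consider any cut. In each chain $(i,w)$ there must be a label $f_i(w)$ all of whose paths are met. For a given star and each $i$, the cut therefore contains either the spare connection of the corresponding path, or a tuple with common projection $\pi_{vw_i}(f_i(w_i))$. So the cut contains at least as many groups of this star as there are distinct values among these $k$ projections.

Let $\varphi$ be unsatisfiable and $i\ne j$. Label $W$ by $f_i$, and label each $v$ by $\pi_{vw}(f_j(w))$ for a random neighbor $w$. The expected fraction of satisfied edges equals the probability that projections $i$ and $j$ agree in a random star. This probability is thus at most $\gamma$, and the average number of distinct projections is at least $k-k^2\gamma=k-\eta$. QED

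Call a diagram *priced* if it has no rides and every connection is a group by itself. The size of that group is the *price* of the connection.

For a priced diagram $\Delta$, define $\Delta[S_\varphi]$ by replacing every connection $(u,v)$ of slack $\sigma$ with a copy of $S_\varphi$. The copy is attached by a rigid arc $(u,\textit{in})$ of slack $\sigma$ and a rigid arc $(\textit{out},v)$ of slack zero. Each of its groups gets the price of the connection as its size.

**Lemma 4** *The construction $\Delta[S_\varphi]$ is a diagram, and:*

*(a) if $\varphi$ is satisfiable, then $\operatorname{opt}(\Delta[S_\varphi])\le Q\operatorname{opt}(\Delta)$;*

*(b) every solution of $\Delta[S_\varphi]$ restricts to a solution of $\Delta$. For each connection that the restriction violates, the groups with a violated connection in its copy form a cut.*

**Proof:** We extend a vector $x$ on $\Delta$ to the copies. If $(u,v)$ is not violated, give all nodes of its copy the value $\max\{x_u-\sigma,0\}$.

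If $(u,v)$ is violated, choose a cut. Give the same value to the nodes reachable from *in* along rigid arcs and connections of groups outside the cut, and give zero to the other nodes. Only connections of the cut can then be violated.

This proves (a) and the two requirements on a diagram. For (b), an in–out path without a violated arc would imply $x_v\ge x_u-\sigma$. QED

Our main theorem uses the following standard hypothesis, often written $\mathrm{NP}\not\subseteq\text{io-P/poly}$.

**(H)** For every polynomial $p$ and all sufficiently large $n$, no Boolean circuit of size $p(n)$ decides satisfiability of all formulas of length $n$.

Let $N$ denote the encoding length of an instance without its itineraries.

**Theorem 3** *Assume (H), and fix $k$ and $\varepsilon>0$. Let $A$ be a deterministic polynomial-time algorithm that reads all itineraries and has ratio $\rho(N,D)$ on instances with at most $k$ transfers, where $\rho$ is nondecreasing in $N$. Then there are a constant $c$ and a deterministic polynomial-time count-based algorithm whose ratio on these instances is*

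$$(1+\varepsilon)\Bigl(1+\frac{D}{kT}\Bigr)\rho(N^c,D).$$

To describe the algorithm, we first write $U$ as a priced diagram $\Delta$. Its nodes are the events and one punctual node $\omega$. Its arcs are the following.

- Every driving or waiting activity is a rigid arc of slack $s_a-d_a$.
- Every changing activity is a connection of slack $s_a$ and price $Tw_a$.
- For every event $i$ and $\theta=1,\dots,D$, there is a connection $(i,\omega)$ of slack $\theta-1$ and price $u_i$.

Connections of price zero are omitted. The solutions of $\Delta$ are exactly the timetables, and the value of $x$ is $U(x)$.

Choose $\eta>0$ with $k/(k-\eta)\le1+\varepsilon$. The constant $n_0$ below is fixed in the proof.

**Algorithm 2 for simulating $A$ from counts**

**Subroutine Test$(\varphi)$:** Build the instance of Lemma 2 for $\Delta[S_\varphi]$, run $A$ on it, and convert the result into a solution. Store its restriction $x^\varphi$ to $\Delta$. *Accept* if, in some copy, the groups with a violated connection form a cut with fewer than $(k-\eta)Q$ groups. Otherwise *reject*.

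**Step 1:** Let $n=N+n_0$. By the Cook–Levin construction, build a formula $\Psi$ whose satisfying assignments encode the following: a formula $\varphi$ of length $n$, a satisfying assignment of $\varphi$, and a rejecting run of Test$(\varphi)$.

**Step 2:** Run Test$(\Psi)$. If it rejects, go to Step 4. Otherwise fix the variables of $\Psi$ one at a time. For each variable, test the two restrictions of the current formula and continue with an accepted one. If both are rejected, go to Step 4.

**Step 3:** Read $\varphi$ from the assignment found, and run Test$(\varphi)$.

**Step 4:** Return the stored timetable with the smallest value of $U$.

**Proof of Theorem 3:** The algorithm sees only counts and runs in polynomial time. All instances passed to $A$ have delay bound $D$ and length at most $N^c$ for a constant $c$. Write $\rho=\rho(N^c,D)$.

*Claim 1: Some call of Test rejects a satisfiable formula.*

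By Lemma 3, Test accepts only satisfiable formulas. With $\Delta$ hard-wired, Test on formulas of length $n\ge N$ is computed by a circuit of size $p(n)$. The polynomial $p$ depends only on $A$, $k$ and $\varepsilon$. Choose $n_0$ so that (H) holds for this $p$ and all $n\ge n_0$.

Then Test must reject some satisfiable formula of length $n$, so $\Psi$ is satisfiable. If $\Psi$ is rejected, the claim holds. Otherwise the current formula in Step 2 always stays satisfiable. If both of its restrictions are rejected, one of them proves the claim. If Step 3 is reached, the assignment satisfies $\Psi$, so $\varphi$ is satisfiable and is rejected.

*Claim 2: If a satisfiable formula $\varphi$ is rejected, then $U(x^\varphi)\le\frac{\rho}{k-\eta}\min U$.*

By Lemma 2 and Lemma 4(a), the solution obtained from $A$ has value at most $\rho Q\min U$. By Lemma 4(b) and the rejection, each connection violated by $x^\varphi$ contributes at least $(k-\eta)Q$ times its price to this value. The value is therefore at least $(k-\eta)Q\,U(x^\varphi)$, which proves the claim.

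The two claims and Lemma 1 give, for the returned timetable $x$ and every passenger population with the given counts,

$$C(x)\le U(x)\le\frac{\rho}{k-\eta}\min U\le\rho\,\frac{k+D/T}{k-\eta}\,\min C .$$

QED

We next locate the common threshold of the two kinds of algorithms for fixed $D$. We assume the Unique Games Conjecture (UGC) of Khot (2002). A proof was announced by OpenAI (2026), but we keep the assumption explicit.

We need a theorem of Ene et al. (2013), in the form stated by Chekuri and Madan (2016, Theorem 3.4). Let $\mathcal B$ be a finite set of unary and binary functions from a finite label set to $[0,1]$, containing the inequality indicator $[x\ne x']$. An instance of Min-$\mathcal B$-CSP asks for labels of variables minimizing a nonnegative weighted sum of applications of these functions. Its *basic LP* chooses a distribution for each variable and, for each application, a joint distribution with these marginals. It minimizes the expected cost.

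Suppose that one instance has optimum $z^*$ and basic LP value $z_{LP}$. The theorem says that, under the UGC, for every $\eta>0$ there is $\lambda>0$ such that it is NP-hard to distinguish instances with optimum below $(z_{LP}+\eta)\lambda$ from those with optimum at least $(z^*-\eta)\lambda$.

**Lemma 5** *Assume the UGC, and fix $D$ and $\eta>0$. From a formula $\varphi$ one can compute in polynomial time a priced diagram $\Delta_\varphi$ and a number $Z>0$ with the following property. If $\varphi$ is satisfiable, then $\operatorname{opt}(\Delta_\varphi)\le Z$. Otherwise $\operatorname{opt}(\Delta_\varphi)\ge(D-\eta)Z$.*

**Proof:** Use the labels $0,\dots,D$. Let $\mathcal B$ consist of $[x\ne D]$, $[x\ne0]$, $[x\ne x']$, and $\psi_\sigma(x,x')=[x'<x-\sigma]$ for $\sigma=0,1$.

For an integer $R\ge1$ put $M=R+D-1$. Take variables $v_0,\dots,v_M$ and $v_1',\dots,v_M'$, and the following terms for $i=1,\dots,M$:

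- with weight $D$: $[v_0\ne D]$, $[v_M\ne0]$, $\psi_1(v_{i-1},v_i')$ and $\psi_0(v_i',v_i)$;
- with weight $1$: $\psi_0(v_{i-1},v_i)$.

If no term of weight $D$ is paid, the labels $v_i$ fall from $D$ to $0$ by at most one per step. At least $D$ terms of weight $1$ are then paid. Hence the optimum is at least $D$.

For the basic LP, let $j$ be uniform in $\{1,\dots,R\}$, and let $f_i(j)$ be $M+1-i-j$ truncated to $[0,D]$. Give $v_i$ and $v_i'$ the distribution of $f_i(j)$. Using the same $j$ for both arguments makes all terms of weight $D$ vanish. In a term of weight $1$, pair $f_{i-1}(j)$ with $f_i(j-1)$, reading $j-1$ modulo $R$. These labels are equal unless $j=1$. So the LP value is at most $M/R$, which tends to $1$ as $R$ grows. The cited theorem gives a gap arbitrarily close to $D$.

It remains to turn an arbitrary Min-$\mathcal B$-CSP instance with variable set $V$ into a diagram. Add a variable $\alpha$ fixed to $D$ and a variable $\omega$ fixed to $0$. Then

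$$[x\ne D]=\psi_0(\alpha,x),\qquad [x\ne0]=\psi_0(x,\omega),\qquad [x\neq x']=\psi_0(x,x')+\psi_0(x',x).$$

So all terms have the form $\psi_\sigma(u,v)$. Scale their weights to integers.

Create nodes $(v,l)$ for all variables $v$ and $l=0,\dots,L$, with rigid arcs of slack zero from $(v,l)$ to $(v,l+1)$. An extra node has a rigid arc of slack $-D$ to $(\alpha,0)$, and all nodes $(\omega,l)$ are punctual. For each $l<L$, a term $\psi_\sigma(u,v)$ becomes a connection of slack $\sigma$ from $(u,l)$ to $(v,l+1)$, with its weight as price.

Repeating one labeling in all layers multiplies its cost by $L$. Conversely, in any solution the value of $(v,l)$ is nondecreasing in $l$, so it changes at most $D$ times. At least $L-D|V|$ pairs of consecutive layers therefore carry the same labeling, and each such pair costs at least the optimum of the CSP. Taking $L$ to be a large constant multiple of $D|V|$ preserves the gap as closely as we wish. QED

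**Theorem 4** *Fix $k$, $D\le T$ and $\varepsilon>0$, and let all itineraries be given. Approximating (TDM) within $k-\varepsilon$ is NP-hard. Under the UGC, approximating it within $kD-\varepsilon$ is NP-hard.*

**Proof:** Apply Lemma 2 to $\Delta_\varphi[S_\varphi]$, and use Lemmas 3, 4 and 5. If $\varphi$ is satisfiable, then $\min C\le TQZ$. Otherwise $\min C\ge(k-\eta)(D-\eta)\,TQZ$. Choosing $\eta$ small proves the second claim.

For the first claim, replace $\Delta_\varphi$ by a fixed priced diagram with positive optimum, such as a rigid arc of slack $-1$ followed by a connection of slack zero into a punctual node. QED

## 5 Delay management with interviews

We now drop the time limit and ask how much data is needed to beat the factor $k$ of Theorem 2.

A *checkpoint* is a connection used by some passenger, or an event at which some journey ends. Let $m$ be the number of checkpoints and $P_a$ the set of passengers counted at checkpoint $a$. In this section we write $w_a=|P_a|$ for both kinds. Every passenger belongs to at most $k+1$ of these sets.

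A *survey of size $t$* draws $t$ passengers from each $P_a$, uniformly, independently and with replacement, and records their itineraries.

**Theorem 5** *From the counts and a survey of size $t\ge1$ one obtains an estimate $\widehat C$ such that, with probability at least $1-1/m^2$,*

$$C(x)\le\widehat C(x)\le\Bigl(1+O\bigl(\sqrt{k\log(2m)/t}\bigr)\Bigr)C(x)$$

*holds simultaneously for all delay vectors $x$ with entries at most $T$. Minimizing $\widehat C$, which need not be possible in polynomial time, thus has this ratio for all source delays with $D\le T$.*

The idea is that a passenger who visits many checkpoints has many chances to be interviewed. Such passengers are estimated from the pooled survey. The number of the others at each checkpoint is found by subtraction from the counts.

**Proof:** For a set $F$ of checkpoints, let

$$\operatorname{cov}(F)=\Bigl|\bigcup_{a\in F}P_a\Bigr|,\qquad w(F)=\sum_{a\in F}w_a\le(k+1)\operatorname{cov}(F).$$

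Let $F_\theta(x)$ consist of the checkpoints that are missed connections or destinations $i$ with $x_i\ge\theta$. Then $C(x)=\sum_{\theta=1}^T\operatorname{cov}(F_\theta(x))$. So it suffices to estimate $\operatorname{cov}(F)$ for all $F$. Put

$$\lambda=3\ln(2m),\qquad\beta=\sqrt{\lambda(k+1)/t},\qquad\text{so that}\qquad\frac{\lambda w(F)}t\le\beta^2\operatorname{cov}(F).\tag{2}$$

The expected number of interviews of passenger $p$ is $r_p=\sum_{a:\,p\in P_a}t/w_a$. This number can be computed from the itinerary and the counts. For a set $Z$ of passengers, let $\widehat Z$ be the sum of $1/r_p$ over all interviews of passengers $p\in Z$. Its mean is $|Z|$, and its variance is at most $\sum_{p\in Z}1/r_p$.

We use Bernstein's inequality in the following form. A sum of independent variables in $[0,b]$ with variance at most $v$ deviates from its mean by more than $\sqrt{2v\kappa}+b\kappa$ with probability at most $2e^{-\kappa}$.

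For a parameter $\mu\ge1$, define

$$b_a=\frac{w_a}{\mu t},\qquad H_a=\{p\in P_a:1/r_p\le b_a\},\qquad H_F=\bigcup_{a\in F}H_a .$$

If $p\in P_a\setminus H_a$, then checkpoint $a$ contributes more than $r_p/\mu$ to $r_p$. For each $p$ this happens at fewer than $\mu$ checkpoints. Hence

$$\sum_{a\in F}|P_a\setminus H_a|\le\mu\operatorname{cov}(F),\tag{3}$$

and $H_a=P_a$ when $\mu=1$.

*Claim 1: With probability at least $1-1/(4m^4)$, for all $F$ and all $\tau\in(0,1]$,*

$$\bigl|\widehat{H_F}-|H_F|\bigr|\le\tau|H_F|+\frac{6\lambda w(F)}{\tau\mu t}.\tag{4}$$

List $F$ as $a_1,a_2,\dots$ by nonincreasing count, breaking ties in a fixed way. For $2^j\le|F|$, let $Z_j$ consist of the passengers for whom the first index $l$ with $p\in H_{a_l}$ lies in $[2^j,2^{j+1})$. These sets partition $H_F$.

The set $Z_j$ is determined by fewer than $2^{j+1}$ checkpoints, so it has at most $(2m)^{2^{j+1}}$ possible values. On it we have $1/r_p\le b:=b_{a_{2^j}}$. Apply Bernstein's inequality to each possible value with $\kappa=2^{j+1}\lambda$. The total failure probability is at most $\sum_{j\ge0}2(2m)^{-4\cdot2^j}\le1/(4m^4)$.

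Outside the failure event, the error on $Z_j$ is at most

$$\sqrt{2b|Z_j|\kappa}+b\kappa\le\tau|Z_j|+\frac{3b\kappa}{2\tau}.$$

Summing over $j$ and using $\sum_j2^jw_{a_{2^j}}\le2w(F)$ proves the claim.

If $\beta\le1/14$, take $\mu=1$ and $\tau=\beta$. By (2) and (4), $\widehat{H_F}$ has relative error at most $7\beta$, so $\widehat{H_F}/(1-7\beta)$ is the desired estimate. From now on let $\beta>1/14$ and $\mu=14\beta$.

Let $v_a=\sum_{p\in H_a}1/r_p$. Let $\hat v_a$ be the sum of $1/r_p^2$ over all interviews of passengers in $H_a$, and put $e_a=2\sqrt{\lambda\hat v_a}+4\lambda b_a$.

*Claim 2: With probability at least $1-1/(2m^2)$, for all $a$,*

$$\bigl|\widehat{H_a}-|H_a|\bigr|\le e_a\le3\sqrt{\lambda v_a}+7\lambda b_a.\tag{5}$$

The sum $\hat v_a$ has mean $v_a$, terms in $[0,b_a^2]$, and variance at most $b_a^2v_a$. Bernstein's inequality with $\kappa=\lambda$ gives, with the stated probability,

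$$\bigl|\widehat{H_a}-|H_a|\bigr|\le\sqrt{2\lambda v_a}+\lambda b_a\qquad\text{and}\qquad|\hat v_a-v_a|\le v_a/2+2\lambda b_a^2$$

for all $a$. Substituting $v_a\le2\hat v_a+4\lambda b_a^2$ gives the first inequality of (5). Substituting $\hat v_a\le\frac32v_a+2\lambda b_a^2$ gives the second.

The variances $v_a$ cannot all be large. By the definition of $r_p$,

$$\sum_{a\in F}\frac{v_a}{w_a}=\sum_{p\in H_F}\frac1{r_p}\sum_{a\in F:\,p\in H_a}\frac1{w_a}\le\frac{\operatorname{cov}(F)}t .$$

The Cauchy–Schwarz inequality and (2) therefore yield

$$\sum_{a\in F}\sqrt{\lambda v_a}\le\sqrt{\lambda w(F)\operatorname{cov}(F)/t}\le\beta\operatorname{cov}(F).\tag{6}$$

Our estimate of $\operatorname{cov}(F)$ is

$$E(F)=2\widehat{H_F}+\frac{24\lambda w(F)}{\mu t}+\sum_{a\in F}\bigl(w_a-\widehat{H_a}+e_a\bigr).$$

It depends only on the counts and the survey. By (4) with $\tau=1/2$, the first two terms add up to at least $|H_F|$. By (5), the sum is at least $\sum_{a\in F}|P_a\setminus H_a|$. Hence $E(F)\ge\operatorname{cov}(F)$. In the other direction, (2)–(6) give

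$$E(F)\le\Bigl(3+\mu+6\beta+\frac{62\beta^2}\mu\Bigr)\operatorname{cov}(F)=O(\beta)\operatorname{cov}(F).$$

QED

The square root cannot be improved.

**Theorem 6** *Let $1\le t\le k$ and $D\le T$. For every algorithm that sees only the counts and a survey of size $t$, there is an instance on which, with probability at least $1/7$, its cost is at least $\frac1{240}\sqrt{k/t}\,\min C>0$.*

**Proof:** Use the diagram $\Gamma_2$ from Theorem 2, and put $q=1/(30\lceil\sqrt{kt}\,\rceil)$. Independently in each stage $i$, declare one of $a_{i1},a_{i2}$ *good* and the other *bad*, uniformly at random. There are three kinds of passengers, whose masses are scaled to integers at the end.

- *Core* passengers have total mass $1$. Their itineraries follow a product distribution: in each stage a fraction $\frac12+q$ uses the good connection and the rest uses the bad one.
- For each stage, *private* passengers of mass $2q$ use its bad connection and the bypasses of all other stages.
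- A very large mass of passengers uses only bypasses. It is chosen so that, with probability at least $49/50$, no core or private passenger is interviewed at a bypass or a destination.

Good and bad connections both carry mass $\frac12+q$, so the counts reveal nothing about the random choices. Violating only the good connections has value at most $1$.

Now exchange good and bad in a single stage $i$. This changes the distribution of the survey in three places.

1. The interviews at bypasses and destinations change by at most $1/50$ in total variation.
2. Each of the $2t$ interviews at $a_{i1}$ and $a_{i2}$ changes by at most $4q$. Indeed, conditioned on being a core passenger, the person drawn has the same distribution in both cases.
3. There are at most $2kt$ interviews at the good and bad connections of the other stages. In each, the only change is that one independent coin has bias $\frac12-q$ instead of $\frac12+q$. Each coin has Kullback–Leibler divergence at most $4q^2/(\frac14-q^2)\le17q^2$. By Pinsker's inequality, these interviews together change by at most $5q\sqrt{kt}$.

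Since $t\le\sqrt{kt}$, the total variation distance is at most $\frac1{50}+\frac8{30}+\frac5{30}<\frac12$. Any guess of the good connection of stage $i$ is therefore wrong with probability at least $1/4$.

Convert the algorithm's timetable into a solution by Lemma 2. In each stage, take a violated connection among $a_{i1},a_{i2}$ as the guess. The number of wrong guesses is at most $k$ and has mean at least $k/4$. So it is at least $k/8$ with probability at least $1/7$.

Every wrong guess hits the private passengers of its stage. In this event the value is at least $qk/4\ge\sqrt{k/t}/240$. Some fixed choice of good connections attains this probability. QED

## 6 Conclusions and further research

Ginkel and Schöbel chose to work with counts because better data was unavailable. Under the complexity assumptions of Section 4, this choice costs little in worst-case guarantees for polynomial-time algorithms. Itineraries improve those guarantees substantially only together with methods such as exact integer programming. For such methods, a survey of $O(k\log(2m)/\varepsilon^2)$ passengers per checkpoint replaces the full data up to a factor $1+\varepsilon$.

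Two gaps remain: the additive term $D/T\le1$ between Theorem 1 and Theorems 2 and 4, and the factor $O(\sqrt{\log(2m)})$ between Theorems 5 and 6.

All our statements concern the worst case with fixed itineraries. Algorithm 2 is a proof device and is not intended for practice, and the itineraries in our constructions need not be fastest routes. It is open whether the same thresholds hold when passengers take fastest routes or are rerouted after a missed connection.
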